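\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{How Many Networks Does Sample-Fair Power Control Need?\\ A Topological Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun, Pu, Fu, Chang and Hong proposed to train a power control network in a changing environment for \emph{sample fairness}: on every channel, the network should attain a large fraction of a benchmark sum-rate. We ask how large this fraction can be when the benchmark is the optimum, and memory, data, computation and network size are unlimited. The only remaining restriction is that a network is a continuous function of the channel.

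We show that this restriction is severe. For the $K$-user interference channel, the best worst-case fraction attainable by $m$ networks, when the best of their outputs is used on each channel, is $\min\{1,\max\{1/K,\,m/K^2\}\}$ up to polylogarithmic factors. No logarithm is lost at the two ends. With up to $K/2$ networks, one is within a constant factor of always serving one fixed user, and every constant fraction takes $\Theta(K^2)$ networks. The worst-case bound persists, up to logarithms, if the outputs are thresholded. Finally, for $m\le K/2$ networks with Lipschitz constant $\Lambda$ and a target above $12/K$, the optimal probability of missing the target on a random channel is of order $\Lambda^{-m}$. The results use no complexity assumption.
\end{abstract}

\section{Introduction}
Deep neural networks (DNNs) are widely used to map channel state information to transmit powers \cite{sun2018,liang2020}. Their performance suffers when the channel distribution changes. Sun et al.\ \cite{source} address this with continual learning (CL): one network is updated through a sequence of episodes, and is expected to remain good on all of them.

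{\bf Sample fairness.} The criterion in \cite{source} concerns the worst channel sample, not the average one. A sample is scored by the sum-rate of the network divided by that of a benchmark solver, and the samples with the lowest scores are kept for replay. The design rests on the empirical observation that this ratio is nearly uniform over samples \cite[Remark 1]{source}, so that a low score is a sign of insufficient training.

{\bf The question.} It is then natural to ask which worst-case score can be reached at all as the episodes accumulate. We take the true optimum as the benchmark, and we remove every limit on memory, training and size. We also allow $m$ networks in place of one. Their outputs are compared on the current channel and the best is used, as in the ensembles of \cite{liang2020}. This needs no knowledge of episode boundaries, and it is at least as good as any rule for switching among $m$ heads or stored models.

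{\bf Contributions.} We determine the resulting value $\rho_m(K)$, for all $m$ and $K$, up to polylogarithmic factors.

\noindent{\bf 1)} We prove that $\rho_m(K)=\Theta(1/K)$ for $1\le m\le K/2$, and that $\rho_m(K)=\widetilde\Theta(m/K^2)$ for $K\le m\le K^2$. The gap is a single logarithm once $m\ge K^{1+\epsilon}$. For every fixed target in $(0,1)$, the number of networks needed is $\Theta(K^2)$ (Theorem \ref{thm:main}).

\noindent{\bf 2)} Network outputs are often rounded to on/off decisions. We show that, even with the best threshold for each channel, this gains at most polylogarithmic factors in the worst case (Theorem \ref{thm:round}).

\noindent{\bf 3)} For unrounded networks, the bad channels have positive probability. We find its exact order in the Lipschitz constant: the number of networks acts as a diversity order (Theorem \ref{thm:outage}).

The main idea is to let the users form clusters whose \emph{names} cannot be read from the channel. A good allocation has to favor a cluster, and theorems of Borsuk--Ulam type prevent it from doing so continuously.

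\section{Literature Review}
\subsection{Deep Learning for Power Control}
The approximation theorem of \cite{sun2018} shows that a DNN can imitate a fixed number of iterations of the WMMSE algorithm \cite{wmmse}. It makes no comparison with the optimum. Best-of-$m$ ensembles were proposed in \cite{liang2020}, where their gain is measured by simulation and attributed to local optima in training. Our results give a reason for ensembles that remains when training is perfect. Sum-rate maximization is NP-hard by a reduction from independent set \cite{luo2008}. We also build channels from conflict graphs, but computational hardness says nothing about networks of unlimited size.

\subsection{Limits of Continuous Solution Maps}
It is well known that optimizers can jump as the instance varies. The closest result we know in learning to optimize is \cite[Theorem 4.4]{surco}: a solution map from a connected set of instances onto a discrete set of solutions has an infinite Lipschitz constant. It does not bound the loss in objective value, and it concerns a single map. Our argument for $m=1$ follows a path of instances, in the spirit of the overlap gap method \cite{ogp}. We know of no earlier tradeoff between the number of continuous policies and the approximation ratio for power control.

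\subsection{Related Methods}
Counting the continuous rules needed to solve a problem goes back to Schwarz \cite{schwarz}. The idea was applied to root finding by Smale \cite{smale} and to motion planning by Farber \cite{farber}. Topological arguments also bound list sizes in replicable learning \cite{dixon,chase}, and rule out continuous canonicalization under several group actions \cite{dym}. We use this viewpoint, together with Dold's extension of the Borsuk--Ulam theorem \cite{dold,matousek}. The shifted grids in our achievability proof are classical \cite{ostrand}, and measuring independence by a quadratic form on the simplex is due to Motzkin and Straus \cite{ms}. What is new is the construction of the hard channels and the tradeoff they give.

\section{The Worst-Case Wireless Environment}\label{sec:model}
Consider $K\ge2$ transmitter--receiver pairs. The normalized gain from transmitter $v$ to receiver $u$ is $g_{uv}=|h_{uv}|^2P_{\max}/\sigma_u^2$, and we write $G=(g_{uv})$. For normalized powers $p\in[0,1]^K$, the sum-rate is
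\begin{equation}\label{eq:rate}
R(p;G)=\sum_{u=1}^K\ln\Big(1+\frac{g_{uu}p_u}{1+I_u}\Big),\qquad I_u=\sum_{v\ne u}g_{uv}p_v .
\end{equation}
Let $R^*(G)=\max_pR(p;G)$, and let $f(p;G)=R(p;G)/R^*(G)$ be the score. We use the channel sets
\[
\cH_K=\{G\in[0,1]^{K\times K}: g_{uu}\ge\tfrac12\ \forall u\},\qquad
\cH^0_K=\{G\in\cH_K: G=G^{\top},\ g_{uu}=1\ \forall u\}.
\]
On $\cH_K$ the function $R^*$ is continuous and lies between $\ln(3/2)$ and $K\ln2$, so $f$ is uniformly continuous. We write $|q|=\sum_uq_u$ and $q(S)=\sum_{u\in S}q_u$ for a nonnegative vector $q$. The norm $\|\cdot\|$ is the entrywise maximum norm, and sums over $u\ne v$ run over ordered pairs.

\begin{assumption}[Continuity]\label{ass:cont}
A policy is a continuous map $\pi$ from the channel set to $[0,1]^K$.
\end{assumption}
Appendix \ref{app:verify} discusses which methods satisfy this. The quantity we study is
\begin{equation}\label{eq:rho}
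\rho_m(K)=\sup_{\pi_1,\dots,\pi_m}\ \min_{G\in\cH_K}\ \max_{1\le j\le m}f(\pi_j(G);G).
\end{equation}
Define $\rho_m^0(K)$ in the same way on $\cH_K^0$, so that $\rho_m\le\rho_m^0$. We prove the upper bounds for $\rho^0_m$. They therefore hold for every channel set that contains $\cH_K^0$.

\subsection{A Motivating Example}\label{sec:example}
Let $x_u\in[-1,1]$ be the position of user $u$ between two clusters named $+1$ and $-1$. Define $G(x)\in\cH_K^0$ by
\begin{equation}\label{eq:two}
g_{uv}(x)=\tfrac12(1-x_ux_v),\qquad u\ne v .
\end{equation}
Users in the same cluster do not interfere. The names are invisible, since $G(-x)=G(x)$.

\begin{lemma}[Balanced Allocations]\label{lem:bal}
Suppose that at most $m<K$ coordinates of $x$ lie in $(-1,1)$, and that $\langle p,x\rangle=0$. Then $f(p;G(x))\le 6/(K-m)$.
\end{lemma}
\begin{proof}
Since $\langle p,x\rangle=0$, we have $I_u=\frac12\big(|p|-p_u(1-x_u^2)\big)\ge\frac12(|p|-1)$. Hence
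\[
R(p;G(x))\le\sum_u\frac{p_u}{1+I_u}\le\frac{2|p|}{|p|+1}<2 .
\]
At least $(K-m)/2$ users share one of the positions $\pm1$. Serving only these gives $R^*\ge\frac12(K-m)\ln2$, and $4/\ln 2<6$.
\end{proof}

Now let $K$ be even, start from $x=\one$, and move the users to $-1$ one at a time. Call the first $K/2$ moves episode 1 and the rest episode 2. In each episode half of the users stay together in one cluster, so a \emph{constant} policy scores at least $1/2$ throughout it. For any policy, however, $\langle\pi(G(x)),x\rangle$ is nonnegative at the start of the path and nonpositive at its end, so it vanishes somewhere. At that point the score is at most $6/(K-1)$. Thus a network that has mastered episode 2 must fail in episode 1, however much of episode 1 it replays.

\section{Limits of Sample Fairness}
\subsection{The Main Result}
Throughout, $C$ denotes an absolute constant, and
\[
\bar\rho_m(K)=\min\big\{1,\ \max\{1/K,\ m/K^2\}\big\}.
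\]

\begin{theorem}[Ensemble Size and Fairness]\label{thm:main}
For all $K\ge2$ and $m\ge1$,
\begin{equation}\label{eq:main}
\tfrac1{16}\,\bar\rho_m(K)\ \le\ \rho_m(K)\ \le\ \rho^0_m(K)\ \le\ C\,\bar\rho_m(K)\ln^5K .
\end{equation}
Moreover, the following hold.
\begin{itemize}
\item[(a)] If $m<K$, then $\rho^0_m(K)\le 6/(K-m)$.
\item[(b)] If $K\le m\le K^2$, then $\displaystyle\rho^0_m(K)\le C\,\frac{m\ln K}{K^2}\Big(\frac{\ln K}{\ln(em/K)}\Big)^4$.
\item[(c)] If $s\ge2$ is an integer and $m\le K^2/(2s^6)$, then $\rho^0_m(K)\le7/s$.
\item[(d)] If $m>K^2$, then $\rho_m(K)=1$.
\end{itemize}
\end{theorem}

The upper bound in \eqref{eq:main} follows from (a) for $m\le K/2$, and from (b) and monotonicity in $m$ for $K/2<m\le K^2$. It is trivial for larger $m$. Parts (c) and (d) show that each fixed score in $(0,1)$ takes $\Theta(K^2)$ networks. We prove the lower bound and (d) in Section \ref{sec:ach}, and (a) in Section \ref{sec:obs}. The proofs of (b) and (c) are in Appendix \ref{app:main}.

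\subsection{Achievability}\label{sec:ach}
\begin{lemma}[Shifted Grids]\label{lem:grid}
Fix $b,m\ge1$ and $\epsilon>0$. For every large enough $\Lambda$ there are $\Lambda$-Lipschitz policies $\pi_1,\dots,\pi_m$ on $\cH_b$ for which the set
\[
\{G\in\cH_b:\ \max_jf(\pi_j(G);G)<1-\epsilon\}
\]
has volume $O(\Lambda^{-m})$, and is empty if $m>b^2$.
\end{lemma}
\begin{proof}
Choose $\delta$ such that $|f(p;G)-f(p;G')|\le\epsilon$ whenever $\|G-G'\|\le\delta$. Let $\Gamma_j=\delta(\Z+j/m)$, and let $d_j(G)$ be the least distance from an entry of $G$ to $\Gamma_j$. The set $\{d_j>0\}$ is a union of disjoint open cubes of side $\delta$. For each cube that meets $\cH_b$, fix an allocation $p$ that is optimal for some channel in the cube, and set $\pi_j(G)=\min\{1,\Lambda d_j(G)\}\,p$ there. Set $\pi_j=0$ where $d_j=0$. This map is $\Lambda$-Lipschitz, and it scores at least $1-\epsilon$ unless some entry of $G$ is at distance less than $1/\Lambda$ from $\Gamma_j$.

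If $\Lambda\ge2m/\delta$, no entry is that close to two different grids. So all $m$ policies fail only if $m$ distinct entries of $G$ are each close to a grid. This event has volume $O(\Lambda^{-m})$, and it is impossible if $m>b^2$.
\end{proof}

Taking $b=K$ proves (d). For the lower bound in \eqref{eq:main}, note that serving only user 1 scores at least $\ln(3/2)/(K\ln2)\ge1/(2K)$. This suffices when $m<4K$.

For $4K\le m\le K^2$, let $b=\lfloor m/(4K)\rfloor$. Partition the users into at most $2K/b$ sets $S$ of size at most $b$. For each $S$, apply Lemma \ref{lem:grid} to the submatrix $G_S$ with $b^2+1$ policies, and keep the other users silent. This uses at most $4Kb\le m$ policies. Removing interference only raises rates, so $R^*(G)\le\sum_SR^*(G_S)$. Hence some policy scores at least $(1-\epsilon)b/(2K)\ge(1-\epsilon)m/(16K^2)$. Letting $\epsilon\to0$ gives the bound.

\subsection{The Topological Obstruction}\label{sec:obs}
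We use Dold's theorem \cite{dold} (see also \cite[Section 6.2]{matousek}). It states that if a nontrivial finite group acts freely on finite cell complexes $X$ and $Y$, where $X$ is $(d-1)$-connected and $\dim Y\le d-1$, then there is no continuous equivariant map from $X$ to $Y$.

\begin{lemma}\label{lem:dold}
Let $\nu$ be prime, and let $X$ be the union of the faces of dimension at most $d$ of a convex polytope. Let $\Z_\nu$ act linearly on the polytope and freely on $X$. Let it also act orthogonally on a $d$-dimensional space $V$ with no nonzero fixed vector. Then every continuous equivariant map $F:X\to V$ has a zero.
\end{lemma}
\begin{proof}
The set $X$ is the $d$-skeleton of a contractible complex, so it is $(d-1)$-connected. Since $\nu$ is prime, the action on the unit sphere of $V$ is free. If $F$ had no zero, then $F/\|F\|_2$ would contradict Dold's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
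Let $X$ be the $m$-skeleton of $[-1,1]^K$. It consists of the points with at most $m$ coordinates in $(-1,1)$. Since $G(-x)=G(x)$, the map
\begin{equation}\label{eq:test}
F(x)=\big(\langle\pi_j(G(x)),x\rangle\big)_{j=1}^m\in\R^m
\end{equation}
is odd. By Lemma \ref{lem:dold} with $\nu=2$, it has a zero. At this zero, Lemma \ref{lem:bal} applies to all $m$ policies.
\end{proof}

This family has only $K$ parameters. To defeat more networks, the proof of (b) runs many clusterings at once on overlapping random blocks of users. The difficulty is that an allocation may combine users from different blocks, or sit in the intersection of several. We show that any allocation with a large rate depends on only a few blocks. A few equations per network then force it to be balanced in all of those blocks.

\begin{remark}[{\bf High SNR}]
The order in (a) is unchanged if the gains in \eqref{eq:two}, including the direct ones, are multiplied by any $\sigma\ge1$. In a nonzero balanced allocation, a user with $p_u\le|p|/2$ has rate at most $4p_u/|p|$, and there is at most one other user. So $R\le4+\ln(1+\sigma)$, while $R^*\ge\frac12(K-m)\ln(1+\sigma)$.
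\end{remark}

\begin{remark}[{\bf Finite Data}]
A large network can fit any finite data set, so \eqref{eq:rho} describes the long run. Consider a class of ensembles with a common Lipschitz constant, and a stream of channels that is dense in $\cH_K$. A Rayleigh stream has this property almost surely. The scores are equicontinuous in $G$, and for each $\delta>0$ the first $T$ samples eventually contain a $\delta$-net of $\cH_K$. Hence the best worst-sample score under \emph{joint} training on these samples has limit at most $\rho_m(K)$ as $T\to\infty$.
\end{remark}

\subsection{Rounding and Outage}
Rounding the outputs, as is done in \cite{liang2020}, is discontinuous and so is not covered by Theorem \ref{thm:main}. To include it, let $S_{j,\tau}(G)=\{u:(\pi_j(G))_u>\tau\}$ and define
\[
\rho^{\rm thr}_m(K)=\sup_{\pi_1,\dots,\pi_m}\ \inf_{G\in\cH_K}\ \max_{j}\ \max_{\tau\in[-1,1]}f\big(\one_{S_{j,\tau}(G)};G\big).
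\]
This allows strict and non-strict thresholds, chosen separately for each channel.

\begin{theorem}[Thresholded Networks]\label{thm:round}
Let $L=\lceil\log_2K\rceil+1$. Then
\[
\rho_m^{\rm thr}(K)\le30L\,\rho^0_{mL}(K)\le C\,\bar\rho_m(K)\ln^7K .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:round}.
\end{proof}

The channels on which a thresholded network fails may have probability zero. For unrounded networks they do not, and we can determine the order of their probability.

\begin{theorem}[Diversity Order]\label{thm:outage}
Fix $K$, $1\le m\le K/2$ and $12/K<\rho<1$. Let $G$ be a random element of $\cH_K$ whose density is bounded above and below by positive constants. Then, as $\Lambda\to\infty$,
\[
\inf_{\pi_1,\dots,\pi_m\ \Lambda\text{\rm-Lipschitz}}\ \Pr\Big[\max_jf(\pi_j(G);G)<\rho\Big]=\Theta(\Lambda^{-m}),
\]
with constants depending on $K$, $m$, $\rho$ and the density.
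\end{theorem}
\begin{proof}
See Appendix \ref{app:outage}.
\end{proof}
The lower bound needs only a density bounded below on $\cH_K$. So it also holds for Rayleigh and Rician fading with independent entries.

\section{Conclusion and Future Works}
We have determined, up to logarithms, how much sample fairness continuous power control policies can provide. Replay can restore what a network has forgotten, but it cannot lift the worst-case score of one network above $O(1/K)$. Additional networks help only once there are about $K$ of them, and a constant score takes about one network per channel gain.

These are statements about the worst channel and about outage. They do not conflict with the good average rates seen in experiments. We have not optimized the constants, and the one in Theorem \ref{thm:main}(b) is very large. The following questions remain open.
\begin{itemize}
\item Is any logarithmic factor in \eqref{eq:main} necessary?
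\item How many networks are needed for path-loss channels in the plane, which have only $O(K)$ parameters?
\item What is the outage exponent when $m$ is much larger than $K$?
\end{itemize}

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\subsection{Part (b)}
We need two lemmas, which are proved in Appendix \ref{app:lemmas}. The first turns an allocation into a nearly independent weighting of the users.

\begin{lemma}\label{lem:sinr}
Let $G\in\cH^0_K$, $p\in[0,1]^K$ and $q_u=p_u/(1+I_u)$. Then $q\in[0,1]^K$, $R(p;G)\le|q|$, and $\sum_{u\ne v}g_{uv}q_uq_v\le|q|$.
\end{lemma}

The second supplies the blocks.

\begin{lemma}[Random Blocks]\label{lem:blocks}
Let $t=\lceil10^4\ln K\rceil$, $\lambda\ge1$ and $t/K\le a\le e^{-\lambda}/(2t)$. Put
\[
n=\Big\lfloor\frac1{1000a^2}\Big\rfloor,\qquad k=\max\Big\{1,\frac{t}{100\lambda}\Big\},\qquad\eta=\frac1{16k}.
\]
There are sets of users $Q_1,\dots,Q_n$ with $\sum_i|Q_i|\ge nKa/2$ such that every probability vector $\mu$ with $\max_u\mu_u\le1/t$ satisfies
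\begin{align}
\sum_{i:\,\mu(Q_i)>\eta}\mu(Q_i)&\le4k,\label{eq:heavy}\\
\sum_{i:\,\mu(Q_i)\le\eta}\ \sum_{u\ne v\in Q_i}\mu_u\mu_v&\le\frac14 .\label{eq:light}
\end{align}
\end{lemma}
Call a block \emph{heavy} for $\mu$ if $\mu(Q_i)>\eta$, and \emph{light} otherwise. By \eqref{eq:heavy}, at most $B:=\lfloor64k^2\rfloor$ blocks are heavy.

\medskip\noindent{\bf Step 1: parameters.} Let $w=\sqrt{m/K}\ge1$ and $\lambda=1+\ln w\le w$. Take $t$ and $k$ as in Lemma \ref{lem:blocks}. By Bertrand's postulate there is a prime $\nu\in(16k,32k]$. Put
\[
a=\frac{K}{2\cdot10^7\,mk^3}.
\]
We will show that
\begin{equation}\label{eq:goal}
\rho_m^0(K)\le\frac{6t\nu}{Ka}.
\end{equation}
The right side is $O(tk^4m/K^2)$. Also $k=O(\ln K/\ln(em/K))$ for $K\le m\le K^2$. So \eqref{eq:goal} implies (b).

If $a<t/K$, then \eqref{eq:goal} is trivial, so assume $a\ge t/K$. Since $k^3\ge k\ge t/(100w)$, we have
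\[
a\le\frac1{2\cdot10^5\,wt}\le\frac{1}{2ewt}=\frac{e^{-\lambda}}{2t}.
\]
Thus Lemma \ref{lem:blocks} applies, and we fix its blocks. Let $D=\sum_i|Q_i|$ and $d=mB(\nu-1)$. Since $n\ge1/(2000a^2)$,
\begin{equation}\label{eq:dim}
d\le2048\,mk^3\le\frac K{8000a}\le\frac{nKa}4\le\frac D2 .
\end{equation}

\noindent{\bf Step 2: the channels.} Each block has $\nu$ clusters. For each pair $(u,i)$ with $u\in Q_i$, let $z_{u,i}$ be a point of the probability simplex in $\R^\nu$. Define $G(z)\in\cH_K^0$ by
\begin{equation}\label{eq:Gz}
g_{uv}(z)=\Big(1-\sum_{i:\,u,v\in Q_i}\langle z_{u,i},z_{v,i}\rangle\Big)_+,\qquad u\ne v .
\end{equation}
The parameter $z$ ranges over a product of $D$ simplices. Let $X$ be the $d$-skeleton of this polytope. The group $\Z_\nu$ acts by shifting the coordinates of all the $z_{u,i}$ cyclically and simultaneously. This leaves $G(z)$ unchanged.

For $z\in X$, at most $d$ of the $z_{u,i}$ are not vertices of the simplex. By \eqref{eq:dim}, at least $nKa/4$ of them are vertices. In particular, the action on $X$ is free. Moreover, some block contains at least $Ka/(4\nu)$ users at the same vertex. These users do not interfere with one another, so
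\begin{equation}\label{eq:opt}
R^*(G(z))\ge\frac{Ka\ln2}{4\nu}\qquad\text{for all }z\in X .
\end{equation}

\noindent{\bf Step 3: the test map.} Fix policies $\pi_1,\dots,\pi_m$. Let $q^j=q^j(z)$ be the vector of Lemma \ref{lem:sinr} for the channel $G(z)$ and the allocation $\pi_j(G(z))$. It is continuous in $z$ and invariant under the action. Let $W=\{y\in\R^\nu:\sum_cy_c=0\}$, and define
\[
\psi_{j,i}(z)=\big(|q^j|-t\big)_+\,\big(q^j(Q_i)-\eta|q^j|\big)_+\sum_{u\in Q_i}q^j_u\Big(z_{u,i}-\frac1\nu\one\Big)\in W .
\]
If $|q^j|\le t$, all these vectors vanish. Otherwise $\mu=q^j/|q^j|$ has entries at most $1/t$, and $\psi_{j,i}$ vanishes on the blocks that are light for $\mu$. So for each $j$ and $z$, at most $B$ of the $\psi_{j,i}(z)$ are nonzero. Put
\[
F_{j,l}(z)=\sum_{i=1}^n i^{\,l}\,\psi_{j,i}(z),\qquad1\le j\le m,\quad0\le l<B .
\]
This defines a continuous equivariant map $F:X\to W^{mB}$. The target has dimension $d$ and no nonzero fixed vector. By Lemma \ref{lem:dold}, $F(z)=0$ for some $z\in X$. Any $B$ or fewer columns of the Vandermonde matrix $(i^{\,l})$ are linearly independent. Hence $\psi_{j,i}(z)=0$ for all $j$ and $i$.

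\medskip\noindent{\bf Step 4: every policy fails at $G(z)$.} Suppose that $|q^j|>t$ for some $j$, and let $\mu=q^j/|q^j|$. For a heavy block, $\psi_{j,i}(z)=0$ means that $\sum_{u\in Q_i}\mu_uz_{u,i}=\mu(Q_i)\one/\nu$. Therefore
\[
\sum_{u\ne v\in Q_i}\mu_u\mu_v\langle z_{u,i},z_{v,i}\rangle\le\Big\|\sum_{u\in Q_i}\mu_uz_{u,i}\Big\|_2^2=\frac{\mu(Q_i)^2}\nu\le\frac{\mu(Q_i)}\nu .
\]
For a light block we use $\langle z_{u,i},z_{v,i}\rangle\le1$. Also $\sum_{u\ne v}\mu_u\mu_v\ge1-1/t$. Combining these bounds with \eqref{eq:heavy}, \eqref{eq:light} and \eqref{eq:Gz} gives
\[
\sum_{u\ne v}g_{uv}\mu_u\mu_v\ge1-\frac1t-\frac14-\frac{4k}\nu\ge\frac12-\frac1t .
\]
By Lemma \ref{lem:sinr}, the left side is at most $1/|q^j|<1/t$. This is a contradiction, since $t>4$. Hence every policy has rate at most $|q^j|\le t$ on $G(z)$. Together with \eqref{eq:opt}, this proves \eqref{eq:goal}. \qed

\subsection{Part (c)}
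The hypothesis gives $K\ge s^3$. So $n=\lfloor K/s^2\rfloor\ge K/(2s^2)$, and $m\binom s2<n^2$. Arrange $s^2n$ of the users in $s$ \emph{groups}, each consisting of $n$ \emph{bundles} of $s$ users. For each unordered pair of bundles $\alpha,\beta$ in different groups, take a parameter $y_{\alpha\beta}\in[0,1]$.

Define $G(y)\in\cH_K^0$ as follows. The cross gain is $0$ inside a bundle, $1$ between different bundles of one group, and $y_{\alpha\beta}$ between bundles $\alpha,\beta$ of different groups. The leftover users have gain $1$ among themselves and gain $0$ to all other users.

For an allocation $p$ and a bundle $\alpha$ in a group $A$, let
\[
w_\alpha(p)=\min\big\{1,\ (2p(\alpha)-p(A))_+\big\}.
\]
At most one bundle in each group has $w_\alpha(p)>0$. By Brouwer's fixed point theorem there is a $y$ such that, with $p^j=\pi_j(G(y))$,
\begin{equation}\label{eq:fix}
y_{\alpha\beta}=\max_j\,w_\alpha(p^j)\,w_\beta(p^j)\qquad\text{for all }\alpha,\beta .
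\end{equation}

Between any two groups, at most $m$ of the $n^2$ parameters are nonzero. Choose one bundle from each group uniformly and independently. The expected number of nonzero parameters between chosen bundles is at most $\binom s2m/n^2<1$. So some choice has none, and $R^*(G(y))\ge s^2\ln2$.

Now fix $p=p^j$, and bound the rate of each user by $p_u/(1+I_u)$. There are three contributions.
\begin{itemize}
\item If $\alpha$ lies in the group $A$ and $w_\alpha(p)<1$, then its users have $1+I_u\ge1+p(A)-p(\alpha)>(1+p(A))/2$. Such bundles contribute at most $2$ per group, hence at most $2s$ in total.
\item The bundles with $w_\alpha(p)=1$ lie in distinct groups and have mutual gain $1$, by \eqref{eq:fix}. Let $P$ be their total power. Each contributes at most $p(\alpha)/(1+P-p(\alpha))$. At most one has $p(\alpha)>P/2$, and it contributes at most $s$. The others contribute at most $2$ in total.
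\item If the leftover users have total power $P'$, each of them has $1+I_u\ge P'$. They contribute at most $1$.
\end{itemize}
Thus every policy scores at most $(3s+3)/(s^2\ln2)\le7/s$. \qed

\section{Proof of Theorem \ref{thm:round}}\label{app:round}
The second inequality follows from \eqref{eq:main} and $\bar\rho_{mL}\le L\bar\rho_m$. For the first, suppose that $m$ thresholded policies score at least $\rho>0$ on every channel. We construct $mL$ continuous policies that score at least $\rho/(30L)$ on $\cH_K^0$.

Let $\chi(x)=\min\{1,(2-x)_+\}$. For a set $S$ of users, let $I_u(S)=\sum_{v\in S\setminus\{u\}}g_{uv}$. For $\theta\in\{1,2,4,\dots,2^{L-1}\}$, define a vector that depends continuously on $G$ by
\[
y^\theta_u(S)=\frac{\one[u\in S]}\theta\,\chi\Big(\frac{1+I_u(S)}\theta\Big).
\]
If $u\in S$ and $\theta$ is the least power of two with $\theta\ge1+I_u(S)$, then $1/(1+I_u(S))\le2y_u^\theta(S)$. Hence
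\begin{equation}\label{eq:levels}
R(\one_S;G)\le2\sum_\theta|y^\theta(S)| .
\end{equation}
If $S\subseteq S'$, then
\begin{equation}\label{eq:nested}
\sum_{u\ne v}g_{uv}\,y^\theta_u(S')\,y^\theta_v(S)\le\sum_uy^\theta_u(S')\frac{I_u(S')}\theta\le2|y^\theta(S')| .
\end{equation}

Let $\beta(G)=\rho R^*(G)/(4L)$ and $\omega_{j,\theta}(\tau,G)=\big(|y^\theta(S_{j,\tau}(G))|-\beta(G)\big)_+$. Define
\[
\Omega_{j,\theta}(G)=\int_{-1}^1\omega_{j,\theta}(\tau,G)\,d\tau,\qquad
Y_{j,\theta}(G)=\int_{-1}^1\omega_{j,\theta}(\tau,G)\,y^\theta(S_{j,\tau}(G))\,d\tau .
\]
At a given $G$, the set $S_{j,\tau}$ is locally constant in $G$ for all but finitely many $\tau$. So both integrals are continuous in $G$, by dominated convergence.

Each nonempty threshold set occurs for an interval of $\tau$ of positive length. By \eqref{eq:levels}, at each $G$ one of these sets has $|y^\theta|\ge2\beta(G)$ for some $\theta$. Thus $\max_{j,\theta}\Omega_{j,\theta}$ is positive on $\cH_K^0$. By compactness it is at least some $\kappa>0$. Our policies are
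\[
\pi_{j,\theta}=Y_{j,\theta}/\max\{\Omega_{j,\theta},\kappa\}.
\]

Fix $G$, choose $(j,\theta)$ with $\Omega_{j,\theta}(G)\ge\kappa$, and let $p=\pi_{j,\theta}(G)$. Then $p$ is a convex combination of vectors $y^\theta(S)$ with $|y^\theta(S)|\ge\beta(G)$, and the sets $S$ form a chain. By \eqref{eq:nested} and the symmetry of $G$, any two such vectors $y,y'$ satisfy $\sum_{u\ne v}g_{uv}y_uy'_v\le2|y|+2|y'|$. Averaging gives $\sum_up_uI_u\le4|p|$, where $I_u$ is now the interference under $p$. We have $\ln(1+x)\ge x\ln2$ on $[0,1]$. With the Cauchy--Schwarz inequality, this yields
\[
R(p;G)\ge\ln2\sum_u\frac{p_u}{1+I_u}\ge\frac{|p|^2\ln2}{|p|+\sum_up_uI_u}\ge\frac{\beta(G)\ln2}5\ge\frac{\rho R^*(G)}{30L}.
\]
This proves the theorem. \qed

\section{Proof of Theorem \ref{thm:outage}}\label{app:outage}
The upper bound is Lemma \ref{lem:grid} with $b=K$ and $\epsilon=1-\rho$.

For the lower bound, let $X$ be the $m$-skeleton of $[-1,1]^K$, and let $G(x)$ be as in \eqref{eq:two}. By Lemma \ref{lem:bal}, $f(p;G(x))\le12/K<\rho$ whenever $x\in X$ and $\langle p,x\rangle=0$. By uniform continuity there is a $\gamma\in(0,1)$ such that, for all such $p$ and $x$,
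\begin{equation}\label{eq:robust}
\|p'-p\|\le\gamma,\quad\|G'-G(x)\|\le2\gamma\quad\Longrightarrow\quad f(p';G')<\rho .
\end{equation}

Fix $\Lambda$-Lipschitz policies with $\Lambda\ge1$. Let $\mathcal B\subseteq\cH_K$ be the set on which they all score less than $\rho$. For $U\in\cH_K$, put
\[
G_U(x)=(1-\gamma)G(x)+\gamma U\in\cH_K .
\]
This family is even and $1$-Lipschitz in $x$, and $\|G_U(x)-G(x)\|\le\gamma$. Apply Lemma \ref{lem:dold} to \eqref{eq:test} with $G_U$ in place of $G$. It gives an $x_0\in X$ with $\langle\pi_j(G_U(x_0)),x_0\rangle=0$ for all $j$.

If $x\in X$ and $\|x-x_0\|\le\gamma/\Lambda$, then
\[
\|\pi_j(G_U(x))-\pi_j(G_U(x_0))\|\le\gamma,\qquad\|G_U(x)-G(x_0)\|\le2\gamma .
\]
So $G_U(x)\in\mathcal B$ by \eqref{eq:robust}. Inside an $m$-face that contains $x_0$, these points $x$ have $m$-dimensional volume at least $(\gamma/\Lambda)^m$. Integrating over $U$ and using Fubini's theorem, we get
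\[
\mathrm{vol}(\cH_K)\Big(\frac\gamma\Lambda\Big)^m\le\int_X\mathrm{vol}\{U:G_U(x)\in\mathcal B\}\,dx\le\mathrm{vol}_m(X)\,\gamma^{-K^2}\,\mathrm{vol}(\mathcal B).
\]
The density is bounded below, so $\Pr[\mathcal B]=\Omega(\Lambda^{-m})$, with a constant independent of the policies. \qed

\section{Verify Assumptions}\label{app:verify}
A network with continuous activations and outputs in $[0,1]^K$ satisfies Assumption \ref{ass:cont}, whatever its depth, width or training method. This includes fully connected, convolutional and graph networks. If the input consists of the coefficients $h_{uv}$ or their moduli, restrict to real nonnegative $h_{uv}$, which depend continuously on $G$. Conversely, networks approximate continuous maps uniformly on compact sets, and $f$ is uniformly continuous. So the supremum in \eqref{eq:rho} is unchanged if it is taken over networks.

A fixed number of WMMSE iterations from a fixed, strictly positive starting point is also a continuous policy on $\cH_K$, because the iterates and all denominators stay positive. Theorem \ref{thm:main} therefore applies to the best of $m$ such runs. This is why we use the optimum as the benchmark. A network can match such a run on every channel, but it then inherits the failures of that run.

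\section{Additional Lemmas}\label{app:lemmas}
\begin{proof}[Proof of Lemma \ref{lem:sinr}]
The first two claims follow from $I_u\ge0$ and $\ln(1+x)\le x$. By the AM--GM inequality and the symmetry of $G$,
\[
\sum_{u\ne v}g_{uv}q_uq_v\le\sum_{u\ne v}\frac{g_{uv}p_up_v}2\Big(\frac1{(1+I_u)^2}+\frac1{(1+I_v)^2}\Big)=\sum_u\frac{p_uI_u}{(1+I_u)^2}\le|q| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:blocks}]
The hypotheses give $t>6000$, $K\ge2t$, $1\le n\le K^2$ and $k\le t/100$. Put each user in each block independently with probability $a$. For a set $T$ of users, write $N_i=|Q_i\cap T|$.

\medskip\noindent{\bf Small sets.} We first show that the blocks can be chosen so that every $T$ with $|T|\le2t$ satisfies
\begin{equation}\label{eq:sets}
\sum_i(N_i-2)_+\le kt,\qquad\sum_i\one[N_i\ge2]\le\frac{t^2}{100}.
\end{equation}
By monotonicity it suffices to treat $|T|=2t$. For a fixed such $T$, the $N_i$ are independent and $\Pr[N_i=r]\le(2ta)^r/r!$. Since $2tae^\lambda\le1$,
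\[
\E\,e^{\lambda(N_i-2)_+}\le1+(2ta)^2\sum_{r\ge3}\frac1{r!}\le1+t^2a^2 .
\]
Since $\Pr[N_i\ge2]\le2t^2a^2$, we also have $\E\,e^{\one[N_i\ge2]}\le1+4t^2a^2$. Now use $na^2\le1/1000$, $\lambda k\ge t/100$ and Markov's inequality. The two bounds in \eqref{eq:sets} fail with probability at most $e^{-9t^2/1000}$ and $e^{-6t^2/1000}$, respectively. There are at most $K^{2t}\le e^{t^2/5000}$ sets $T$. So \eqref{eq:sets} holds for all of them with probability greater than $1/2$.

The sum $\sum_i|Q_i|$ is binomial with mean $nKa\ge t$. By Chebyshev's inequality, it is less than half of its mean with probability at most $4/t<1/2$. Hence there are blocks with both properties, and we fix them.

\medskip\noindent{\bf Probability vectors.} Given $\mu$, form a random set $T$ by including each user $u$ independently with probability $t\mu_u\le1$. From now on, expectations are over $T$. We have $\E|T|=t$, and the Chernoff bound gives $\Pr[|T|>2t]\le e^{-t/3}\le K^{-3}$. Both sums in \eqref{eq:sets} are always at most $nK\le K^3$. Therefore
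\begin{equation}\label{eq:exp}
\sum_i\E(N_i-2)_+\le kt+1\le2kt,\qquad\sum_i\Pr[N_i\ge2]\le\frac{t^2}{100}+1\le\frac{t^2}{50}.
\end{equation}

A heavy block has $\E N_i=t\mu(Q_i)>t\eta\ge4$. So $\E(N_i-2)_+\ge t\mu(Q_i)-2\ge t\mu(Q_i)/2$. Summing over the heavy blocks and using \eqref{eq:exp} proves \eqref{eq:heavy}.

For the light blocks, note that every integer $N\ge0$ satisfies
\[
N(N-1)\le2\cdot\one[N\ge2]+N(N-3)_++4(N-2)_+ .
\]
By independence, a light block has
\[
\E\big[N_i(N_i-3)_+\big]=\sum_{u\in Q_i}t\mu_u\,\E\big(|(Q_i\cap T)\setminus\{u\}|-2\big)_+\le t\eta\,\E(N_i-2)_+ .
\]
Finally, $\E[N_i(N_i-1)]=t^2\sum_{u\ne v\in Q_i}\mu_u\mu_v$. By \eqref{eq:exp}, the left side of \eqref{eq:light} is therefore at most
\[
\frac1{t^2}\Big(\frac{t^2}{25}+(t\eta+4)\,2kt\Big)=\frac1{25}+\frac18+\frac{8k}t\le0.245<\frac14 .\qedhere
\]
\end{proof}

\end{document}
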